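# On the Size of Integer Programs for Maximum Modularity in the Pair Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard integer linear program for maximizing modularity has one binary variable per pair of nodes and $\Theta(n^3)$ transitivity constraints. We determine how far it can be compressed when no variables are added and the constraints do not depend on the input graph. More precisely, we prove that every linear system whose binary solutions are the clusterings has $\Omega(n^3)$ nonzero coefficients, so the standard program has optimal size up to a constant factor. A system with $o(n^3)$ nonzeros that admits all clusterings even has integer optimum $1-o(1)$ on some graph of modularity $o(1)$, if isolated nodes are allowed. Constraints, unlike nonzeros, can be traded for large coefficients. With integer coefficients of absolute value at most $W$, the least number of constraints is $\Theta\big(n^2+n^3\log n/\log\binom{n+W}{n}\big)$, uniformly in $W$.

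## 1 Introduction

Modularity [1] is among the most widely used objectives in graph clustering. Brandes et al. [2] proved that maximizing it is NP-hard, and computed optimal clusterings with an integer linear program (ILP). Their program has a binary variable for each pair of nodes and enforces transitivity on each triple, like the clique partitioning formulation of Grötschel and Wakabayashi [3]. They observed that it can be pruned, but a cubic number of constraints remains.

Much later work has addressed this number. Dinh and Thai [4] showed that $O(mn)$ of the constraints suffice for a graph with $m$ edges, and further rules discard constraints according to the objective [5,6,7,8]. These results select among the transitivity constraints. They leave open whether different inequalities could do the same work in much less space. Lower bounds for arbitrary inequalities go back to Jeroslow [9] and were developed by Kaibel and Weltge [10] into the method of hiding sets. Sparse constraints and bounded coefficients are studied in [11], and Hojny [12] found knapsack sets that need exponentially many inequalities or exponentially large coefficients. We know of no earlier superquadratic lower bound for clusterings that allows arbitrary inequalities.

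In this paper we study programs in the pair variables alone. We show that describing the clusterings takes $\Omega(n^3)$ nonzero coefficients, whatever their magnitude. For graph-independent systems that admit all clusterings, the same bound holds if we ask only for the right optimum on connected simple graphs. It also holds if we ask only for a fixed additive error below 1 on graphs that may have isolated nodes. For systems that admit all clusterings and depend on the edge set but not on edge weights, the bound of Dinh and Thai is optimal in the worst case. Finally, we determine the least number of constraints, up to a constant factor, for every bound on integer coefficients.

Section 2 fixes the model. Section 3 shows that, near a suitable random clustering, every valid inequality is governed by a few nodes. We apply this to nonzeros in Sect. 4 and to constraints in Sect. 5. Section 6 revisits our assumptions and Sect. 7 concludes. Proofs of the technical lemmas are in Appendix A.

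## 2 Preliminaries

Let $V=\{1,\dots,n\}$, with $n$ sufficiently large. We identify $x\in\{0,1\}^{\binom V2}$ with the graph formed by the pairs with $x_{uv}=1$. A *clustering* is a disjoint union of cliques. For a coefficient vector $c$ and a graph $F$ we write $c(F)=\sum_{e\in F}c_e$. Logarithms are binary, and implied constants are absolute unless stated otherwise.

### 2.1 Modularity as a Linear Objective

For a graph $G$ on $V$ with $m\ge1$ edges and adjacency matrix $(E_{uv})$, put
$$q_G(x)=\frac1m\sum_{\{u,v\}}b_{uv}x_{uv}-\sum_v\frac{\deg(v)^2}{4m^2},\qquad b_{uv}=E_{uv}-\frac{\deg(u)\deg(v)}{2m}.$$
If $x$ is a clustering, this is its modularity. The maximum over all clusterings is denoted by $q^*(G)$. For weighted graphs, edge counts are replaced by total weights.

### 2.2 Systems and Formulations

A *system* is a finite list of *rows* $c\cdot x\le\beta$ with real coefficients. A *solution* is a binary vector that satisfies all rows, so the restriction to $\{0,1\}$ is free of charge. The *size* of a system is the number of nonzero coefficients on its left-hand sides. Its *optimum on $G$* is the maximum of $q_G$ over its solutions.

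A system is *valid* if every clustering is a solution. It is a *formulation* if, in addition, it has no other solutions. It is *$W$-bounded* if its left-hand coefficients are integers in $[-W,W]$. For a positive integer $W$, let $N(n,W)$ be the least number of rows of a $W$-bounded formulation.

For $a,b>0$ define
$$\psi(a,b)=\min(a,b)\,\log\Big(1+\frac{\max(a,b)}{\min(a,b)}\Big).$$
This function is nondecreasing in both arguments and satisfies $\psi(\lambda a,\lambda b)=\lambda\psi(a,b)$. The usual binomial estimates give $\log\binom{a+b}{a}=\Theta(\psi(a,b))$ for positive integers $a,b$.

## 3 Fundamental Observations

One valid row can exclude many intransitive graphs. For instance, $\sum_{a\ne v}x_{va}-\sum_{\{a,b\}\not\ni v}x_{ab}\le1$ excludes every graph that consists only of a two-edge path with center $v$. However, this row becomes slack once the other nodes form a large cluster. We therefore place intransitive graphs next to a random clustering that has clusters on all scales.

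**Definition 1.** Each node independently draws a label. It draws $0$ with probability $1/2$, and it draws $(j,i)$ with probability $p_j=4^{-j}/2$, for $j\ge1$ and $1\le i\le2^j$. Let $I$ be the set of nodes with label $0$. The nodes that share any other label form a *block*. An independent fair coin decides whether a block becomes one cluster or is dissolved into singletons. The nodes of $I$ are singletons. The resulting clustering is $Y$.

For the rest of this section, fix a row $c\cdot x\le\beta$ of a valid system. Its *slack* is $s=\beta-c(Y)$. The *regret* of a block is the largest increase of $c(Y)$ obtainable by reclustering that block. Let $D\ge0$ be the largest regret of a block, with $D=0$ if there are no blocks. Since blocks are disjoint from $I$, validity gives
$$c(Q)+D\le s\qquad\text{for every clustering $Q$ of a subset of $I$.}\tag{1}$$

Regret is forced by matchings, regardless of the other coefficients.

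**Lemma 1.** *Suppose a block contains a matching $M$ whose coefficients all have the same sign. Then for one outcome of its coin, its regret is at least $|c(M)|/2$.*

For $\tau>0$ define
$$\Lambda(\tau)=\max_M\sum_{e\in M}\min\{1,|c_e|/\tau\},$$
where $M$ ranges over the matchings on $V$. Let $\Lambda(0)$ be the limit as $\tau\to0$, and put $\ell=1+\Lambda(D)$. Roughly, $\ell$ counts disjoint coefficients that matter on the scale of the regret. The central fact is that it is bounded on average.

**Lemma 2.** *$\mathbb E[\ell^3]=O(1)$, uniformly over $n$ and over all rows.*

Now fix a parameter $\kappa\ge1$. We use the following terms.

- A pair $e$ is *heavy* if $|c_e|>D/\kappa$. The vector $c'$ equals $c$ on heavy pairs and is zero elsewhere.
- The set $H$ of *hubs* consists of the endpoints of a fixed maximal matching of heavy pairs. Thus $c'$ vanishes on pairs without a hub.
- For $u\in H\cap I$, put $\gamma(u,w)=\max\{c'_{uw},0\}$ if $w\in I\setminus H$, and $\gamma(u,w)=0$ otherwise.
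- The row is *active* if $s<\kappa\max_e|c_e|$.

An inactive row is satisfied by $Y+F$ whenever $F$ is a graph on $I$ with at most $\kappa$ edges. Active rows are handled by the next lemma.

**Lemma 3.**

*(a) $|H|\le2\kappa\ell$.*

*(b) $\sum_w\gamma(u,w)\le4\kappa\ell s$ for every $u\in H\cap I$.*

*(c) Let $S\subseteq I$ with $\binom{|S|}2\le\kappa$, and let $F$ be a graph on $S$. If some clustering $Q$ of $S$ has $c'(F)\le c'(Q)$, then $Y+F$ satisfies the row.*

In what follows, one outcome $Y$ is used for all rows. Each row has its own $s,D,\ell,H$ and $\gamma$.

## 4 The Number of Nonzero Coefficients

Call $S\subseteq V$ *free* for a system if every graph on $S$ is the restriction of a solution. A formulation has no free triple. We show that small valid systems have large free sets.

Let $t\ge3$ and take $\kappa=t^2$. An active row *marks* a triple $\{u,v,w\}\subseteq I$ if $u$ and $v$ are hubs, and either $w$ is a hub or $\gamma(u,w)+\gamma(v,w)>0$.

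**Lemma 4.** *For a valid system, every $t$-set in $I$ that contains no marked triple is free. The expected number of marked triples is $O(t^4Z)$ if the system has size $Z$. It is $O(t^8NW)$ if the system is $W$-bounded and has $N$ rows.*

*Proof.* Let $S$ be such a set and $F$ a graph on $S$. An active row has at most two hubs in $S$.

- If it has none, then $c'$ vanishes on $S$.
- If it has one hub $u$, let $Q$ join $u$ and its neighbors in $F$ into one cluster. Then $c'(Q)=c'(F)$.
- If it has two hubs $u,v$, then $c'\le0$ on all pairs of $S$ other than $uv$. Hence $c'(F)\le\max\{0,c'_{uv}\}$, and a clustering attains this bound.

By Lemma 3(c), $Y+F$ is a solution, and its restriction to $S$ is $F$.

A row has at most $2\kappa^2\ell^2$ pairs of hubs. The third node of a marked triple meets a nonzero coefficient, so a row with $z$ nonzeros marks at most $4\kappa^2\ell^2z$ triples.

In an active $W$-bounded row, $s<\kappa W$ and every positive $\gamma(u,w)$ is at least 1. By Lemma 3, each pair of hubs then has at most $2\kappa\ell+8\kappa^2\ell W$ possible third nodes. So the row marks $O(\kappa^4\ell^3W)$ triples. Summing over the rows and applying Lemma 2 gives both estimates. □

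**Theorem 1.** *There is an absolute constant $\alpha>0$ such that, for $3\le t\le n/3$, a valid system has a free set of $t$ nodes whenever*

1. *its size is at most $\alpha n^3/t^7$, or*
2. *it is $W$-bounded and has at most $\alpha n^3/(t^{11}W)$ rows.*

*In particular, every formulation has size $\Omega(n^3)$, and $N(n,W)=\Omega(n^3/W)$.*

*Proof.* With probability $1-o(1)$ we have $|I|\ge n/3$. By Lemma 4 and Markov's inequality, some outcome has both $|I|\ge n/3$ and only $O(\alpha n^3/t^3)$ marked triples. A uniform $t$-subset of $I$ contains a given triple with probability at most $(3t/n)^3$. It therefore contains $O(\alpha)$ marked triples in expectation. For small $\alpha$, some $t$-subset contains none and is free. The last sentence is the case $t=3$. □

Below cubic size, a program can thus be wrong by almost the whole range $[0,1]$ of the optimum.

**Corollary 1.** *For every $\varepsilon>0$ there is $\alpha_\varepsilon>0$ with the following property for large $n$. For every valid system of size at most $\alpha_\varepsilon n^3$, there is a simple graph $G$ on $V$, with isolated nodes allowed, such that $q^*(G)\le\varepsilon$ while the optimum of the system on $G$ is at least $1-\varepsilon$.*

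*Proof.* Take a prime $p\ge\varepsilon^{-2}$. The incidence graph of the projective plane of order $p$ has $t=2(p^2+p+1)$ nodes, is regular of degree $d=p+1$, and has second largest eigenvalue $\sqrt p$. Place it on a free $t$-set given by Theorem 1, and leave all other nodes isolated. Pairs that meet an isolated node have $b_{uv}=0$.

Let $J$ be the all-ones matrix on the $t$ nodes. Every subset $C$ of these nodes satisfies $\mathbf 1_C^{\mathsf T}(E-\frac dtJ)\mathbf 1_C\le\sqrt p\,|C|$. Summing over clusters and dividing by $2m=dt$ gives $q^*(G)\le\sqrt p/d\le\varepsilon$. A solution that agrees with $G$ on the free set has value $1-(d+1)/t\ge1-\varepsilon$. □

DasGupta and Desai [13] used expanders to obtain a gap for the linear relaxation of the standard program. Corollary 1 concerns the *integer* optimum of every small valid system.

### 4.1 Special Case: Constraints That Depend on the Edge Set

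The system of Dinh and Thai [4] keeps $x_{va}+x_{vb}-x_{ab}\le1$ only if $va$ or $vb$ is an edge of $G$. It has size $O(mn)$, and its optimum is correct for all positive edge weights. Indeed, in any solution $x$, the components of $x\cap G$ are cliques of $x$. Passing to these components removes only non-edges of $G$, which cannot lower the objective. We show that this size is optimal in the worst case.

**Theorem 2.** *Fix a simple graph $G$ on $V$. A valid system whose optimum is the maximum modularity for every positive weighting of the edges of $G$ has size $\Omega\big(\sum_v\binom{\deg(v)}2\big)$. For $G=K_{d,n-d}$ with $1\le d\le n/2$, this is $\Omega(mn)$.*

*Proof.* Apply Lemma 4 with $t=3$ to a system of size $Z$. A triple that is not free lies in $I$ with probability $1/8$, and is then marked. Hence only $O(Z)$ triples are not free.

Let $va$ and $vb$ be edges of $G$, and suppose $\{a,v,b\}$ is free. Then some solution has $x_{va}=x_{vb}=1$ and $x_{ab}=0$. Give these two edges weight 1 and all others weight $\eta$. As $\eta\to0$, the value of this solution tends to $1/8$, while the maximum modularity tends to $0$. This is a contradiction.

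So no two-edge path spans a free triple, and each triple carries at most three such paths. Finally, $K_{d,n-d}$ has at least $d\binom{n-d}2=m(n-d-1)/2$ of them. □

## 5 The Number of Constraints

Although nonzeros cannot be saved, they can be packed into fewer rows. The construction uses random linear fingerprints in the manner of Freivalds [14].

**Lemma 5.** *$N(n,W)=O\big(n^2+n^3\log n/\psi(n,W)\big)$.*

*Proof.* Let $h$ be a nonnegative integer vector on $V\setminus\{u,v\}$ with sum at most $W$. The *test* $h$ for the pair $uv$ consists of the two $W$-bounded rows
$$\Big|\sum_wh_w\Delta_w\Big|\le W(1-x_{uv}),\qquad\text{where }\Delta_w=x_{uw}-x_{vw}.$$
A test always holds if $x_{uv}=0$. If $x_{uv}=1$, it says that $h\cdot\Delta=0$. Hence all tests are valid. We define a random *round* of tests that a fixed $\Delta\ne0$ passes with probability at most $1/L$.

If $W\ge n$, let $L=\lfloor W/n\rfloor+1$. The round is one test with independent uniform entries in $\{0,\dots,L-1\}$. Conditioning on all entries except one with $\Delta_w\ne0$ proves the bound.

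If $W<n$, let $L=\lceil n/W\rceil$. Write the nodes in at most $W$ lines of length at most $L$. Shift each line independently by a uniform amount in $\{0,\dots,L-1\}$, without wrapping around. The tests are the indicator vectors of the $2L-1$ columns. Fix all shifts except that of one line on which $\Delta\ne0$. Distinct shifts of this line give distinct vectors of column sums, so at most one shift passes.

Give each pair $\lceil6\log n/\log L\rceil$ independent rounds. In both cases the number of rows is as claimed. A fixed $\Delta\neq0$ passes all rounds of a pair with probability at most $n^{-6}$.

Suppose some solution is not a clustering. Keep one of its incomplete components and delete all other edges. The resulting graph $F$ is still a solution. Call an edge of $F$ *discordant* if its endpoints have different closed neighborhoods. Every node $u$ of the component meets a discordant edge, since otherwise the closed neighborhood of $u$ would be a complete component.

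If $F$ has $k$ discordant edges, its component therefore has at most $2k$ nodes. The remaining edges are exactly the pairs with equal closed neighborhoods, and these are described by a partition of the component. So there are at most $n^{2k}\cdot n^{2k}$ such graphs $F$. Each is a solution with probability at most $n^{-6k}$. Thus the system is a formulation with probability at least $1-\sum_{k\ge1}n^{-2k}>0$. □

The first term is matched by a hiding set in the sense of [10].

**Lemma 6.** *Every formulation has $\Omega(n^2)$ rows.*

*Proof.* Fix a matching $M$ with $\lfloor n/4\rfloor$ edges. For $e=ab\in M$ and an unmatched node $v$, let $X_{e,v}=M-e+va+vb$. These $\Omega(n^2)$ graphs are not clusterings. However, the sum of any two of them is a sum of two clusterings:
$$X_{e,v}+X_{f,w}=(X_{e,v}+e-f)+(X_{f,w}+f-e)\quad\text{for }e\ne f,$$
$$X_{e,v}+X_{e,w}=(M-e+va+wb)+(M-e+wa+vb)\quad\text{for }v\ne w.$$
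So no valid row excludes two of them. □

At $W=n$, a factor $\log n$ still separates our bounds. We close the gap with a hexagon whose opposite nodes cannot be told apart by any relevant row. The hexagon is found by the counting argument behind Erdős's theorem on complete multipartite hypergraphs [15].

**Theorem 3.** *Uniformly over all integers $W\ge1$,*
$$N(n,W)=\Theta\left(n^2+\frac{n^3\log n}{\log\binom{n+W}{n}}\right).$$

*Proof.* Take a $W$-bounded formulation with $N$ rows. By Lemmas 5 and 6, it remains to show that $N=\Omega(n^3\log n/\psi(n,W))$.

If $W\le n^{0.9}$, then $\psi(n,W)\ge0.1\,W\log n$, and Theorem 1 suffices. If $W>n^{0.9}$, the desired bound is $O(n^{2.1})$, so we may assume that $N\le n^{2.5}$.

Take $\kappa=15$. By Lemma 2, we can fix an outcome with $|I|\ge n/3$ and $\sum_{\text{rows}}\ell^3=O(N)$. Choose disjoint sets $A_0,A_1,A_2\subseteq I$ of size $\lfloor n/9\rfloor$.

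*Types.* For $u<v$ in $I$, list in a fixed order the active rows in which both are hubs. The *type* $T_{uv}(w)$ of a node $w$ is the sequence of the numbers $\gamma(u,w),\gamma(v,w)$ along this list. Its entries are nonnegative integers, and its length depends only on $uv$.

By Lemma 3(a), the lengths sum over all pairs $uv$ to $O(N)$. Active rows have $s<15W$. So by Lemma 3(a,b), the entries sum over all $uv$ and $w$ to $O(NW)$. Put
$$K=\lceil CN/n^2\rceil,\qquad R=\lceil KW/n\rceil,$$
where $C$ is a large constant. Lemma 6 gives $K=O(N/n^2)$. Theorem 1 gives $KW/n=\Omega(1)$, and hence $R=O(KW/n)$.

A triple in $A_0\times A_1\times A_2$ has three types, one for each node relative to the other two. By Markov's inequality, for at least half of the triples all three types have length at most $K$ and sum at most $R$. Pad these types with zeros to length $K$. Each then has at most $P=\binom{K+R}{K}$ possible values.

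We claim that $P>n^{0.01}$. This proves the theorem, because then
$$0.01\log n<\log P=O(\psi(K,R))=O\Big(\frac Kn\,\psi(n,W)\Big)=O\Big(\frac N{n^3}\,\psi(n,W)\Big).$$

*Finding a hexagon.* Suppose $P\le n^{0.01}$. Then some family of triples of density $\rho\ge n^{-0.03}/2$ has the same three padded types. Choose $u_j,u_{j+3}\in A_j$ for $j=0,1,2$, independently and uniformly. Three applications of the Cauchy–Schwarz inequality show that all eight transversal triples belong to the family with probability at least $\rho^8=\Omega(n^{-0.24})$.

Two of the six nodes coincide with probability $O(1/n)$. Three of them are hubs of one row with probability $O(n^{-3}\sum_{\text{rows}}|H|^3)=O(n^{-0.5})$. Hence there are six distinct nodes with two properties:

- No row has three hubs among them.
- If $u,v$ lie in different sets $A_j$ and $w,w'$ are the two nodes in the third set, then $T_{uv}(w)=T_{uv}(w')$.

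Let $F$ be the hexagon $u_0u_1u_2u_3u_4u_5$. Its opposite nodes are those in the same set $A_j$.

*The hexagon survives.* For every active row we give a clustering $Q$ of the six nodes with $c'(Q)\ge c'(F)$. We write $j$ for $u_j$ and omit singleton clusters. Up to symmetries of the hexagon, there are three cases.

1. *All hubs among the six nodes lie in $\{0,3\}$.* Take the clusters $\{5,0,1\}$ and $\{2,3,4\}$. Then $c'(Q)=c'(F)$.
2. *The hubs are $0$ and $1$.* Here $c'(F)=c'_{01}+c'_{05}+c'_{12}$. If $c'_{05}>0$, equality of types gives $c'_{02}=c'_{05}$, and we take $\{0,1,2\}$. Otherwise, if $c'_{12}>0$, then $c'_{15}=c'_{12}$, and we take $\{5,0,1\}$. If neither is positive, we take $\{0,1\}$.
3. *The hubs are $0$ and $2$.* Here $c'(F)=c'_{05}+c'_{01}+c'_{21}+c'_{23}$. If $c'_{21}>0$, then $c'_{24}=c'_{21}$, and we take $\{5,0,1\}$ and $\{2,3,4\}$. Otherwise we take $\{5,0,1\}$ and $\{2,3\}$.

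By Lemma 3(c), $Y+F$ is a solution. It is not a clustering, which is a contradiction. □

For fixed $\varepsilon>0$, Theorem 3 gives the following orders of magnitude.

| Coefficient bound | Least number of constraints |
|---|---|
| $W=O(1)$ | $\Theta(n^3)$ |
| $W\le n^{1-\varepsilon}$ | $\Theta_\varepsilon(n^3/W)$ |
| $W=\Theta(n)$ | $\Theta(n^2\log n)$ |
| $W\ge n^{1+\varepsilon}$ | $\Theta_\varepsilon(n^2)$ |

## 6 The Assumptions Revisited

Brandes et al. work with connected simple graphs. A program for these graphs might admit intransitive solutions, provided that they never beat the best clustering. This freedom saves at most a constant factor.

**Lemma 7.** *Suppose a valid system has optimum $q^*(G)$ on every connected simple graph $G$ on $V$. Then there is a formulation on $\lfloor n/50\rfloor$ nodes with no more rows and no larger size. It is $25W$-bounded if the given system is $W$-bounded.*

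Together with Theorems 1 and 3 and the properties of $\psi$, this yields:

**Corollary 2.** *A valid system with optimum $q^*(G)$ on every connected simple graph on $V$ has size $\Omega(n^3)$. If it is $W$-bounded, it has $\Omega(N(n,W))$ rows.*

In contrast, the restriction to pair variables is essential, as it is in [10]. With $3n$ additional real variables, the following system has size $O(n^2)$:
$$d_v=\sum_ux_{uv},\qquad|y_v-v|\le n\sum_{u<v}x_{uv},\qquad z_v\le d_v+1\qquad(v\in V),$$
$$|d_u-d_v|,\ |y_u-y_v|,\ z_v\ \le\ n(1-x_{uv})\qquad(u<v),$$
$$\sum_vz_v\ge n.$$

A clustering satisfies it if $y_v$ is the least node in the cluster of $v$, and $z_v$ is the cluster size at least nodes and zero elsewhere. Conversely, $y$ and $d$ are constant on each component of a solution. So each component has exactly one node without a smaller neighbor, and only this node can have $z_v>0$. The last row forces it to be adjacent to all other nodes of its component. Since degrees are constant, the component is complete.

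## 7 Conclusion

Among formulations in the pair variables, the ILP of Brandes et al. has the least possible number of nonzero coefficients, up to a constant factor. Among those with bounded integer coefficients, the same is true of its number of constraints. Theorem 3 gives the exact order of the savings that larger coefficients allow. These are statements about the size of a description, and we make no claim about solver running times or the linear relaxations of the systems in Lemma 5.

Two questions remain. The formulations of Lemma 5 are random, and we do not know an explicit construction that attains the trade-off for all $W$. We also do not know whether $o(n)$ additional variables can reduce the size below cubic.

## A Proofs

**Proof of Lemma 1.** Let $g$ be the largest value of a clustering of the block, and let $f$ be the value of the complete graph on it. The two possible regrets are $g$ and $g-f$.

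If the coefficients on $M$ are positive, then $g\ge c(M)$, since a matching is a clustering. If they are negative, split the block randomly into two clusters. Send the endpoints of each edge of $M$ to opposite sides and each unmatched node to a random side, using independent fair choices. Every pair outside $M$ stays together with probability $1/2$. Thus $g\ge(f-c(M))/2$, that is, $g+(g-f)\ge|c(M)|$. □

**Proof of Lemma 2.** Fix $j\ge1$ and put $\lambda_j=66\cdot32^j$. We first show that, for $\tau>0$,
$$\Lambda(\tau)\ge\lambda_j\quad\Longrightarrow\quad\Pr[D\le\tau]\le(3/4)^{2^j}.\tag{2}$$

Give each pair $e$ the weight $\min\{1,|c_e|/\tau\}$. Some matching whose coefficients have one sign has weight at least $\lambda_j/2$. Put $a=8/p_j^2=32\cdot16^j$. Since $\lambda_j/2\ge2^j(a+1)$, we can greedily extract disjoint submatchings $M_1,\dots,M_{2^j}$, each of weight between $a$ and $a+1$.

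Let $X_i$ be the weight of those edges of $M_i$ whose endpoints both draw the label $(j,i)$. The $X_i$ depend on disjoint sets of nodes, so they are independent. Each has mean at least 8 and variance at most its mean. By Chebyshev's inequality, $\Pr[X_i>4]\ge1/2$.

If $X_i>4$, Lemma 1 shows that one outcome of the coin gives block $(j,i)$ a regret greater than $\tau$. The coins are independent of each other and of the labels. Therefore
$$\Pr[D\le\tau]\le\mathbb E\big[2^{-|\{i\,:\,X_i>4\}|}\big]\le(3/4)^{2^j},$$
which is (2).

The function $\Lambda$ is continuous, nonincreasing and constant near $0$, and it tends to $0$ at infinity. So the set $\{\tau\ge0:\Lambda(\tau)\ge\lambda_j\}$ is either empty or an interval $[0,\tau_j]$ with $\tau_j>0$. Applying (2) at $\tau_j$ gives $\Pr[\Lambda(D)\ge\lambda_j]\le(3/4)^{2^j}$. Hence
$$\mathbb E[\ell^3]\le(1+\lambda_1)^3+\sum_{j\ge1}(1+\lambda_{j+1})^3(3/4)^{2^j}=O(1).\qquad\square$$

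**Proof of Lemma 3.** (a) Each edge of a matching of heavy pairs contributes at least $1/\kappa$ to the sum that defines $\Lambda(D)$. This includes the case $D=0$. So the matching has at most $\kappa\ell$ edges.

(b) Let $U=\{w:\gamma(u,w)>0\}$ and $\Gamma=\sum_w\gamma(u,w)$. Then $\Gamma\ge|U|D/\kappa$. The set $U$ contains no hub, so all its pairs have $|c_e|\le D$. Consequently every matching in $U$ has $\sum|c_e|\le\ell D$. The pairs of $U$ split into at most $|U|$ matchings, and therefore
$$\sum_{e\subseteq U}|c_e|\le|U|\ell D\le\kappa\ell\,\Gamma.$$
Form a cluster from $u$ by adding each node of $U$ independently with probability $p=1/(2\kappa\ell)$. Its expected value is at least $p\Gamma-p^2\kappa\ell\Gamma=\Gamma/(4\kappa\ell)$. By (1), this is at most $s$.

(c) The graphs $F$ and $Q$ differ on at most $\kappa$ pairs, and $|c_e-c'_e|\le D/\kappa$ for every pair. Hence $c(F)\le c(Q)+D\le s$, by (1). □

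**Proof of Lemma 7.** Let $r=\lfloor n/50\rfloor$. Choose disjoint sets $V_1,\dots,V_r$ of five nodes each, and split the other nodes as evenly as possible into $A$ and $V_0$. For large $n$ we have $|A|-1\ge0.44n$.

Given a graph $x$ on $\{1,\dots,r\}$, define its *lift* $X$ as follows. The sets $A,V_0,\dots,V_r$ are cliques, $V_i$ is completely joined to $V_j$ when $x_{ij}=1$, and there are no other edges. Substituting the lift into the given system yields a system in $x$ with the stated bounds. It is valid, because clusterings lift to clusterings.

Suppose $x$ is not a clustering. Let $G=X+M$, where the matching $M$ has one edge from $A$ to each of $V_0,\dots,V_r$. This graph is simple and connected. We show that $q_G(X)>q^*(G)$, so that $X$ cannot be a solution.

Since $A$ and $V_0$ are cliques of nearly equal size, $\deg(u)\deg(v)/2m\le1/2+o(1)$ for all pairs. Thus $1/3\le b_e<1$ on the edges of $G$. All non-edges have $b_e<0$. Non-edges between $A$ and a set $V_i$ have $b_e\le-4(|A|-1)/n^2\le-1.7/n$.

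Define the *loss* of a clustering $Q$ as the sum of $|b_e|$ over the pairs outside $M$ on which $Q$ and $X$ differ. Then
$$m\big(q_G(X)-q_G(Q)\big)=\text{loss}-b(M\cap Q).$$
If $M\cap Q$ is empty, this is positive because $Q\ne X$. Otherwise, we charge a loss of at least 1 to each edge $uv\in M\cap Q$, where $u\in A$ and $v\in V_i$.

- If $Q$ splits $V_i$, we charge the edges cut inside $V_i$. There are at least four.
- If the cluster of $u$ contains less than half of $A$, we charge half of each cut edge at $u$ inside $A$. This gives at least $|A|/12$.
- Otherwise the cluster of $u$ contains $V_i$ and at least half of $A$. We charge the non-edges it contains between $V_i\setminus\{v\}$ and $A$. This gives at least $4\cdot0.22n\cdot1.7/n>1$.

No pair is charged more than its contribution to the loss. Hence the loss is at least $|M\cap Q|>b(M\cap Q)$, as required. □
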